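# Sharp limits on near-consistent robust estimation of the mean for ordered distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution is νth ordered if the first ν derivatives of its symmetric quantile average alternate in sign. This article determines how accurately the mean of such a distribution can be estimated after a fixed proportion ε of the sample has been removed from each end. For finite ν, the minimax absolute error, in units of the standard deviation, converges to $\sqrt{(2\nu-1)\epsilon/(\nu^2-(2\nu-1)\epsilon)}$. For distributions that are ordered for every ν, it is asymptotic to $2\sqrt{\kappa K(\kappa)/\ln n}$, where $\kappa=\epsilon/(1-\epsilon)$ and $K$ is the complete elliptic integral of the first kind. An explicit combination of $O(\ln n)$ trimmed means attains this bound. It has breakdown point at least ε and is uniformly consistent, in these units, on a nonparametric class of skewed distributions. The lower bounds apply to every estimator based on the trimmed sample, and for ν ≥ 2 they hold on the unimodal members of each class.

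orderliness | trimmed mean | minimax risk | extrapolation | breakdown point

Trimming protects an estimator against gross errors, but it biases the estimator when the distribution is skewed. Lee (1) reduced this bias by extrapolating from the median through a symmetric weighted average. The resulting relative and quantile means are consistent for symmetric distributions and for a parametric family used in calibration. At ε = 1/8, their reported average biases over five common families are 0.002 to 0.004 standard deviations. Their reliability away from the calibrating family is attributed to *orderliness* (1–3), and exact consistency is said to need parametric assumptions (1).

Worst-case results are available for larger classes. Sharp bias bounds are known for trimmed means (4), Winsorized means (5), and quantiles of unimodal distributions (6). Under a finite variance alone, the unavoidable error from contamination has order $\sigma\sqrt\epsilon$ (7). To my knowledge, the best accuracy that orderliness permits has not been determined.

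Let $F$ be nondegenerate, with finite mean $\mu$ and quantile function $Q$. Put
$$q(t)=Q\!\left(\tfrac{1+t}{2}\right)\quad(|t|<1),\qquad s(t)=\tfrac12\{q(t)+q(-t)\}\quad(0<t<1).$$
Thus $s(t)$ is the symmetric quantile average at level $(1-t)/2$, and $\mu=\int_0^1s$. Identities between monotone functions are understood almost everywhere.

Following (2), $F$ is **νth ordered**, written $F\in\mathcal O_\nu$, if $s',\dots,s^{(\nu)}\ge0$ on $(0,1)$ for $F$ or its reflection. The derivatives are taken in the sense of distributions. The estimators constructed below commute with reflection, so their analysis treats only the first case. Let $\mathcal O_\infty=\bigcap_\nu\mathcal O_\nu$. By Bernstein's theorem on absolutely monotone functions (8, Chapter IV), membership in $\mathcal O_\infty$ means that
$$s(t)=c_0+\sum_{j\ge1}c_jt^j,\qquad c_j\ge0\ \ (j\ge1). \tag{1}$$
Here $c_0$ is a median. No smoothness is imposed on the odd part of $q$.

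The next theorem shows that this class contains familiar models. The symmetric and Pareto cases are in (2), where the lognormal and Weibull cases were proved up to ν = 2.

**Theorem 0.1.** *Among distributions with a finite mean, $\mathcal O_\infty$ contains the symmetric, Pareto and lognormal distributions, and the Weibull distributions with shape $\alpha\le1/(1-\ln2)$.*

*Proof.* Under symmetry, $s$ is constant. In the other cases it suffices to show that $q$ is a power series on $(-1,1)$ with nonnegative coefficients. This is clear for the Pareto function $(1-t)^{-1/\alpha}$. The function $z(t)=\Phi^{-1}((1+t)/2)$ satisfies $z(0)=0$ and $z'=\sqrt{\pi/2}\,e^{z^2/2}$. All its derivatives are therefore nonnegative on $[0,1)$, which settles the lognormal function $e^{\theta z(t)}$, $\theta>0$.

For the Weibull distribution, $q=\ell^\gamma$, where $\gamma=1/\alpha$, $\ell=-\ln(1-u)$ and $u=(1+t)/2$. Hence
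$$\frac{q''}{q'}=\frac{1+(\gamma-1)/\ell}{1-t}.$$
Since $u/\ell=\int_0^1(1-u)^x\,dx$, the function $g=1/u-1/\ell$ has nonnegative coefficients in $u$, and so also in $t$. Its coefficients in $t$ sum to 1, and the first is $2-1/\ln2$. The partial sums $S_j$ of the coefficients of $1/\ell=2/(1+t)-g$ thus lie in $[-1,1/\ln2]$.

The coefficients of $q''/q'$ are $1+(\gamma-1)S_j$, which are nonnegative for $1-\ln2\le\gamma\le2$. Integration and exponentiation transfer this property to $q$. Larger γ follow on multiplying by powers of $\ell$. □

Fix $0<\epsilon<1/2$ and write $\sigma_p=(E|X-\mu|^p)^{1/p}$, $\sigma=\sigma_2$. For $n$ independent observations from $F$, the *trimmed sample* consists of the order statistics $X_{(i)}$ with $\lfloor\epsilon n\rfloor<i\le n-\lfloor\epsilon n\rfloor$. Define
$$R_{n,p}(\nu)=\inf_T\ \sup_{F\in\mathcal O_\nu}\frac{E_F|T-\mu|}{\sigma_p},$$
where $T$ ranges over all measurable functions of the trimmed sample. Throughout, such suprema are over distributions for which the denominator is finite. The purpose of this paper is to prove that, for finite ν,
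$$\lim_{n\to\infty}R_{n,2}(\nu)=\beta_\nu(\epsilon):=\sqrt{\frac{(2\nu-1)\epsilon}{\nu^2-(2\nu-1)\epsilon}}, \tag{2}$$
and that, for every $1<p<\infty$,
$$R_{n,p}(\infty)\sim p^{1/p}\left(\frac{2\kappa K(\kappa)}{\ln n}\right)^{1-1/p}, \tag{3}$$
where
$$\kappa=\frac{\epsilon}{1-\epsilon},\qquad K(\kappa)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-\kappa^2x^2)}}.$$

> **Significance Statement.** Small average biases over familiar families do not show what a robust estimator can guarantee. Under any finite degree of orderliness, fixed trimming leaves a positive worst-case error, which is computed exactly here. Under infinite orderliness and a finite variance, the mean can be recovered from any fixed central proportion of the sample without a parametric model. The best worst-case convergence is logarithmic, and its constant is also computed exactly.

## Background and Main Results

### A. Finite orderliness

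Put $r=1-2\epsilon$. Let $U$ be uniform on $(-1,1)$, so that $q(U)$ has distribution $F$. If $\mathrm{TM}_a$ denotes the mean trimmed by the proportion $a$ at each end, then
$$G(x):=\int_0^xs(t)\,dt=\int_{(1-x)/2}^{(1+x)/2}Q(u)\,du=x\,\mathrm{TM}_{(1-x)/2}.$$
The problem is to extrapolate $G$ from $[0,r]$ to $G(1)=\mu$. Define $\hat G$ in the same way from the empirical quantile function $Q_n$. On $[0,r]$, it depends only on the trimmed sample.

Bias will be controlled by a covariance comparison of the kind used in projection bounds for L-statistics (9).

**Lemma A.1.** *Suppose $s=s_1+R$, where $s_1$ and $R$ are nondecreasing and $R(0+)=0$. Put $Y=2R(U)\mathbf 1_{U>0}$. Then every bounded nondecreasing φ satisfies*
$$\operatorname{Cov}(Y,\varphi(U))\le\operatorname{Cov}(q(U),\varphi(U)).$$

*Proof.* For $t>0$, the function $q(t)-2R(t)=2s_1(t)-q(-t)$ is nondecreasing. Since $R(0+)=0$, the variable $q(U)-Y$ is a nondecreasing function of $U$ on all of $(-1,1)$. Two nondecreasing functions of $U$ have nonnegative covariance. □

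**Lemma A.2.** $E\sup_{0\le x\le r}|\hat G(x)-G(x)|\le2\sigma_1/(\epsilon\sqrt n)$.

*Proof.* Let χ be the projection onto $[\epsilon,1-\epsilon]$. The supremum is at most
$$\int_\epsilon^{1-\epsilon}|Q_n-Q|=\int|\chi(F_n(y))-\chi(F(y))|\,dy.$$
Put $v=\min\{F(y),1-F(y)\}$. If $v<\epsilon/2$, the integrand vanishes unless $|F_n-F|>\epsilon/2$. It is therefore at most $2(F_n-F)^2/\epsilon$, and its expectation is at most $2v/(\epsilon n)$. If $v\ge\epsilon/2$, its expectation is at most $1/(2\sqrt n)\le v/(\epsilon\sqrt n)$. Finally, $\int v\,dy=E|X-\text{median}|\le\sigma_1$. □

**Theorem A.3.** *Eq. 2 holds for every finite $\nu\ge1$. For $\nu\ge2$, it also holds with the supremum restricted to unimodal distributions.*

*Proof. Upper bound.* Fix $0<r_0<x_0<\dots<x_\nu\le r$ and put $\epsilon_0=(1-r_0)/2$. Let $T(F)$ be the value at 1 of the polynomial of degree at most ν that interpolates $G$ at the $x_i$. This Richardson-type extrapolation is an affine combination of $\nu+1$ trimmed means.

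Let ω be the measure $s^{(\nu)}/(\nu-1)!$, interpret $x_+^0$ as $\mathbf 1_{x>0}$, and put
$$R(t)=\int_{(r_0,1)}(t-\tau)_+^{\nu-1}\,d\omega(\tau),\qquad H(x)=\int_0^xR.$$
By Taylor's formula, $s-R$ is nondecreasing, and $G-H$ is a polynomial of degree at most ν on $[r_0,1]$. Thus $\mu-T(F)$ is the interpolation error of $H$ at 1.

The divided differences of $H$ of orders $0,\dots,\nu+1$ are nonnegative, because $H$ is a mixture of the functions $(x-\tau)_+^\nu$. All terms of Newton's interpolation formula for $H(1)$, including the remainder, are then nonnegative. With $Y$ as in Lemma A.1, this gives
$$0\le\mu-T(F)\le H(1)=EY.$$

Take $\varphi=(U-r_0)_+^{\nu-1}$. The ratio $Y/\varphi$ is nondecreasing in $U$ for $U>r_0$. Under the measure weighted by φ, it therefore has nonnegative covariance with φ. This says that $E(Y\varphi)\,E\varphi\ge EY\,E\varphi^2$. Lemma A.1 and the Cauchy–Schwarz inequality now give
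$$EY\,\frac{\operatorname{Var}\varphi}{E\varphi}\le\operatorname{Cov}(Y,\varphi)\le\sigma\sqrt{\operatorname{Var}\varphi}.$$
Since $(E\varphi)^2/E\varphi^2=(2\nu-1)\epsilon_0/\nu^2$, it follows that $EY\le\beta_\nu(\epsilon_0)\sigma$. Replacing $G$ by $\hat G$ adds $O(\sigma/\sqrt n)$ uniformly, by Lemma A.2. Let $n\to\infty$ and then $r_0\uparrow r$.

*Lower bound.* Fix $r<r_1<1$, put $\epsilon_1=(1-r_1)/2$, and consider
$$q_\lambda(t)=t+\lambda(t-r_1)_+^{\nu-1},\qquad\lambda>0.$$
These distributions belong to $\mathcal O_\nu$. For $\nu\ge2$, their quantile functions are convex, so their densities are nonincreasing on their supports.

Generate all the samples as $q_\lambda(U_1),\dots,q_\lambda(U_n)$. On the event $E_n$ that at most $\lfloor\epsilon n\rfloor$ of the $U_i$ exceed $r_1$, an estimator $T$ does not depend on λ. On that event, $|T-\mu|/\sigma\to\beta_\nu(\epsilon_1)$ as $\lambda\to\infty$. Fatou's lemma gives $R_{n,2}(\nu)\ge P(E_n)\beta_\nu(\epsilon_1)$. Since $P(E_n)\to1$, letting $r_1\downarrow r$ completes the proof. □

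*Remark.* The lower bound on asymptotic bias holds for every functional with breakdown point at least ε, whether or not it is based on trimming. Indeed, each $q_\lambda$ describes an $\epsilon_1$-contamination of the uniform distribution on $[-1,r_1]$, so the functional stays bounded as $\lambda\to\infty$. The constants $\beta_1$ and $\beta_2$ also occur in known bounds for single quantiles (2, 6). At ε = 1/8, the values of $\beta_1,\beta_2,\beta_3$ are 0.378, 0.322 and 0.273.

### B. The trimming levels

Infinite orderliness makes the extrapolation a problem of analytic continuation. Logarithmic stability at the boundary is a classical phenomenon (10). Sharp power laws at interior points are known for analytic functions (11) and completely monotone functions (12). Eq. 3 requires a leading constant at the boundary, under sampling noise. The levels used here are Zolotarev's points (13), and the interpolation uses Blaschke products, as in optimal recovery (14). The estimates needed are proved below.

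For any $r\in(0,1)$, put
$$\kappa=\frac{1-r}{1+r},\quad K'=K\big(\sqrt{1-\kappa^2}\big),\quad M=\frac{\pi K(\kappa)}{K'},\quad A=\frac{\pi}{2\kappa K'}.$$
When $r=1-2\epsilon$, this is the κ of Eq. 3. Note that $M/A=2\kappa K(\kappa)$. Let η be the probability measure on $[\kappa,1]$ given by
$$d\eta(v)=\frac{dv}{K'\sqrt{(v^2-\kappa^2)(1-v^2)}}.$$
For $1\le i\le m$, define $y_i$ by $\eta([\kappa,y_i])=(i-\frac12)/m$, and set
$$x_i=\frac{1-y_i}{1+y_i}\in(0,r),\qquad b_i(z)=\frac{z-x_i}{1-x_iz},\qquad Z(z)=\prod_{i=1}^mb_i(z).$$
Then $Z(1)=1$, $|Z|=1$ on the unit circle, and $|Z|\le1$ inside it.

**Lemma B.1.** *For fixed $r$, as $m\to\infty$,*

1. $\max_{[0,r]}(|Z|+|Z'|)\le e^{-(M-o(1))m}$;
2. $|Z'(x_i)|\ge e^{-Mm}$ *for every $i$;*
3. $Z'(1)=(A+o(1))m$.

*Proof.* Put $g(y,v)=\ln|(v+y)/(v-y)|$. If $z\in[0,r]$ and $y=(1-z)/(1+z)$, then $y\in[\kappa,1]$ and $|b_i(z)|=e^{-g(y,y_i)}$.

Consider $W(y)=\int\ln\frac{v+y}{v-y}\,d\eta(v)$ in the upper half-plane, with $W(0)=0$. Substituting for $v^2$ gives the Cauchy transform of an arcsine law:
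$$W'(y)=\int\frac{2v\,d\eta(v)}{v^2-y^2}=\frac{\pi}{K'\sqrt{(\kappa^2-y^2)(1-y^2)}}.$$
Thus $W(\kappa)=M$, and $W'$ has purely imaginary boundary values on $(\kappa,1)$. Consequently,
$$\int g(y,v)\,d\eta(v)=M\qquad(\kappa\le y\le1).$$

The nodes $y_i$ divide $[\kappa,1]$ into cells of η-mass $1/m$ and two end cells of half that mass. The function $g(y,\cdot)$ is positive, increasing to the left of $y$, and decreasing to its right.

For item 2, compare each $g(y_i,y_l)$, $l\ne i$, with the average over the cell adjacent to $y_l$ on the side facing $y_i$. These cells are distinct, so $\sum_{l\ne i}g(y_i,y_l)\le mM$. Also, $b_i'(x_i)=1/(1-x_i^2)\ge1$.

For item 1, compare each $g(y,y_l)$ with the adjacent cell facing away from $y$. Even if one node is omitted, the unused cells have mass at most $2/m$. The integrals $\int g(y,v)^2d\eta(v)$ are uniformly bounded, by Hölder's inequality and because the density of η lies in $L^{3/2}$. The Cauchy–Schwarz inequality then shows that the sum is at least $mM-O(\sqrt m)$. This bounds $Z$ and every product of $m-1$ of its factors, and hence also $Z'$.

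Finally, $Z'(1)/m=m^{-1}\sum_i1/y_i\to\int v^{-1}d\eta=W'(0)/2=A$. □

### C. A uniformly consistent invariant mean

The estimator will recover the first $N$ terms of Eq. 1, where $N$ is of order $\ln n$. The next lemma bounds the contribution of the remaining terms.

**Lemma C.1.** *For $1<p<\infty$, uniformly over distributions satisfying Eq. 1,*
$$\sum_{j\ge N}\frac{c_j}{j+1}\le\{1+O(1/N)\}\,p^{1/p}(2N)^{-(1-1/p)}\sigma_p.$$

*Proof.* Put $a=(p-1)(N+1)$ and $\varphi=U_+^a$. For $j\ge1$,
$$\operatorname{Cov}(2U_+^j,\varphi)=\frac1{j+a+1}-\frac1{2(j+1)(a+1)}\ge0.$$
For $j\ge N$, this covariance is at least $\frac1{j+1}\big(\frac1p-\frac1{2(a+1)}\big)$. Lemma A.1, with $R=s-c_0$, and Hölder's inequality give
$$\Big(\frac1p-\frac1{2(a+1)}\Big)\sum_{j\ge N}\frac{c_j}{j+1}\le\sigma_p\|\varphi\|_{p/(p-1)}\le\sigma_p(2pN)^{-(1-1/p)}.\qquad\square$$

The series will be truncated at a binomially distributed index. This form of Euler summation was used for the unseen species problem by Efron and Thisted (15) and by Orlitsky, Suresh and Wu (16). Fix $0<\delta<1/4$ and put
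$$m=\Big\lfloor\frac{\ln n}{2M}\Big\rfloor,\qquad N=\lfloor(1-3\delta)Am\rfloor,\qquad J=\lfloor\delta Am\rfloor.$$
Let $V=N+\mathrm{Binomial}(J,\frac12)$. For a power series $f=\sum f_jz^j$, define $\Lambda f=\sum_jP(V\ge j)f_j$. The estimator is
$$T_n=\frac{\sum_iw_i\hat G(x_i)}{\sum_iw_ix_i},\qquad w_i=\Lambda\ell_i,\qquad\ell_i(z)=\frac{Z(z)}{(z-x_i)Z'(x_i)}. \tag{4}$$
The denominator tends to 1, as shown below.

Thus $T_n$ is an affine combination of $m$ sample trimmed means, with coefficients that do not depend on the data. It is affine equivariant and unbiased at every symmetric distribution with a finite mean. It stays bounded when any $\lfloor\epsilon n\rfloor$ observations are replaced.

**Theorem C.2.** *If $\delta=\delta_n$ tends to zero sufficiently slowly, then for every $1<p<\infty$,*
$$\sup_{F\in\mathcal O_\infty}\frac{E|T_n-\mu|}{\sigma_p}\le(1+o(1))\,p^{1/p}\left(\frac{2\kappa K(\kappa)}{\ln n}\right)^{1-1/p}.$$

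*Proof.* First keep δ fixed. The positive constants $c,C$ may depend on δ and ε. For $f$ analytic in the unit disc and $0<\rho<1$,
$$\Lambda f=\frac1{2\pi i}\oint_{|z|=\rho}f(z)\Psi(z)\,dz,\qquad\Psi(z)=\frac{z^{-N-J-1}}{1-z}\Big(\frac{1+z}2\Big)^J.$$
The main step is to find a fixed $\rho\in(r,1)$ such that
$$\max_{|z|=\rho}|Z(z)\Psi(z)|\le Ce^{-cm}. \tag{5}$$

In the unit disc,
$$\ln|b_i(z)|\le-\frac{1-|b_i(z)|^2}2=-\frac{1-|z|^2}2\cdot\frac{1-x_i^2}{|1-x_iz|^2}.$$
As $z\to1$, the last factor tends to $b_i'(1)$, uniformly for $x_i\in[0,r]$, and $(1-|z|^2)/2\sim\ln(1/|z|)$. There is therefore an $a\in(0,1)$, independent of $m$, such that
$$|Z(z)|\le|z|^{(1-\delta)Z'(1)}\qquad(|z|<1,\ |z-1|<a).$$
Since $N+J\le(1-2\delta)Am$, Lemma B.1(3) gives $|Z\Psi|\le C\rho^{(\delta-o(1))Am}$ on this part of the circle.

On the rest of the circle, $|1+z|/2\le\theta:=\sqrt{1-a^2/4}<1$. Hence $|Z\Psi|\le C\rho^{-Am}\theta^{\delta Am}$ there. Any $\rho\in(\max\{r,\theta^{\delta/2}\},1)$ proves Eq. 5.

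Eq. 5 and Lemma B.1(2) imply
$$|w_i|\le Ce^{(M-c)m}\le Ce^{-cm}\sqrt n. \tag{6}$$
Moreover, for every $j\ge0$ and $|z|=\rho$, the residue theorem gives
$$z^j-\sum_ix_i^j\ell_i(z)=\frac{Z(z)}{2\pi i}\oint_{|\zeta|=1}\frac{\zeta^j\,d\zeta}{Z(\zeta)(\zeta-z)}.$$
The right side has modulus at most $|Z(z)|/(1-\rho)$. Applying Λ and Eq. 5 yields
$$\sup_{j\ge0}\Big|\sum_iw_ix_i^j-P(V\ge j)\Big|\le Ce^{-cm}. \tag{7}$$
In particular, $\sum_iw_ix_i=1+O(e^{-cm})$. Divide the weights by this sum. Eqs. 6 and 7 remain valid, and now $\sum_iw_ix_i=1$.

By Eq. 1,
$$\mu-\sum_iw_iG(x_i)=\sum_{j\ge1}\frac{c_j}{j+1}\Big(1-\sum_iw_ix_i^{j+1}\Big).$$
The bracket equals $P(V\le j)+O(e^{-cm})$, and $P(V\le j)=0$ for $j<N$. Also, $\sum_{j\ge1}c_j/(j+1)=\mu-c_0\le\sigma_1$, because $c_0$ is a median. Adding the sampling error from Lemma A.2 and Eq. 6 gives
$$E|T_n-\mu|\le\sum_{j\ge N}\frac{c_j}{j+1}+Cme^{-cm}\sigma_1.$$

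For fixed δ, the factor $Cme^{-cm}$ decays as a power of $n$. One can therefore let $\delta_n\to0$ so slowly that this factor is at most $1/\ln n$ for large $n$. This choice does not involve $p$. Then $2N\sim A\ln n/M=\ln n/(2\kappa K(\kappa))$. Lemma C.1 and $\sigma_1\le\sigma_p$ finish the proof. □

### D. The matching lower bound

The simplest way to hide skewness is to take $s(t)$ proportional to $t^N$, with $r^N$ near $n^{-1/2}$. This gives the right rate but not the right constant. The construction below resembles $t^N$ near 1 and is exponentially smaller on the observed interval. Its negative coefficients are moved into a second distribution. Such splitting is a familiar device in two-point lower bounds (17). The exact constant comes from showing that the negative part is negligible.

**Theorem D.1.** *For every $1<p<\infty$,*
$$R_{n,p}(\infty)\ge(1-o(1))\,p^{1/p}\left(\frac{2\kappa K(\kappa)}{\ln n}\right)^{1-1/p}.$$
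*This remains true if the supremum is restricted to distributions with bounded support and a density that is nonincreasing on that support. Together with Theorem C.2, it proves Eq. 3.*

*Proof.* Fix $\delta>0$ and $r<r_1<r_2<1$. Construct $Z$ as in Subsection B for the interval $[0,r_2]$, and denote its constants by $M_2,A_2$. Put
$$m=\Big\lceil\frac{(1+\delta)\ln n}{2M_2}\Big\rceil,\quad J=2\lfloor\delta m\rfloor,\quad L=\lfloor Z'(1)\rfloor,\quad N=L+1+\frac J2,$$
so that $N\sim(A_2+\delta)m$. Define
$$h(z)=zZ(z)\Big(\frac{1+z}2\Big)^J,\qquad u(z)=z^{L+1}\Big(\frac{1+z}2\Big)^J.$$
Write $h-u=\sum_ja_jz^j$. The $a_j$ are real, and $a_0=0$.

*Step 1: the coefficients $a_j$ are negligible.* Write $Z(e^{i\theta})=e^{i(L\theta+\gamma(\theta))}$ with $\gamma(0)=0$. The argument of each $b_i(e^{i\theta})$ is odd in θ and has a uniformly bounded third derivative. Since $\gamma'(0)=Z'(1)-L\in[0,1)$,
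$$|\gamma(\theta)|\le|\theta|+Cm|\theta|^3,\qquad|\gamma'(\theta)|\le1+Cm\theta^2.$$
On the unit circle,
$$d(\theta):=\sum_ja_je^{i(j-N)\theta}=(e^{i\gamma(\theta)}-1)\cos^J(\theta/2).$$
Using $\cos(\theta/2)\le e^{-\theta^2/8}$ on $[-\pi,\pi]$ gives
$$|d(\theta)|\le C|\theta|(1+m\theta^2)e^{-cm\theta^2},\qquad|d'(\theta)|\le C(1+m\theta^2)^2e^{-cm\theta^2}.$$
Parseval's identity therefore yields
$$\sum_j\Big(1+\frac{(j-N)^2}m\Big)a_j^2=O(m^{-3/2}).$$
By the Cauchy–Schwarz inequality,
$$\sum_j|a_j|=O(m^{-1/2}),\qquad\sum_{j<N/2}\frac{|a_j|}{j+1}=O(m^{-5/4}).$$
For any $p\ge1$, the norm of $t^j$ in $L^p(0,1)$ is at most $(j+1)^{-1/p}$. This is at most $N^{1-1/p}/(j+1)$ if $j<N/2$, and at most $2N^{-1/p}$ otherwise. Hence
$$\Big\|\sum_j|a_j|t^j\Big\|_{L^p(0,1)}=o(N^{-1/p})\qquad(p\ge1). \tag{8}$$
In contrast, $u(1-x/N)\to e^{-x}$, and $0\le u(t)\le t^L$ with $L\ge cN$. Dominated convergence gives
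$$\int_0^1u^p\sim\frac1{pN}\qquad(p\ge1). \tag{9}$$

*Step 2: two ordered distributions.* Let $a_j^\pm=\max(\pm a_j,0)$ and put
$$h_0(t)=\sum_ja_j^-t^j,\qquad h_1(t)=u(t)+\sum_ja_j^+t^j,$$
so that $h_1-h_0=h$. For $i=0,1$, let $F_i$ be the distribution with
$$q_i(t)=t+2Nh_i(t)\mathbf 1_{t>0}.$$
Its symmetric quantile average is $Nh_i$, so $F_i\in\mathcal O_\infty$. Each $q_i$ is bounded and convex, with slope at least 1. Thus $F_i$ has bounded support and a nonincreasing density there. Eqs. 8 and 9 give, for $p>1$,
$$\mu(F_1)-\mu(F_0)\to1,\qquad\sigma_p(F_1)\sim p^{-1/p}(2N)^{1-1/p},\qquad\sigma_p(F_0)=o(N^{1-1/p}). \tag{10}$$

*Step 3: the trimmed samples are indistinguishable.* By Lemma B.1(1),
$$\Delta:=\max_{[0,r_2]}\big(|q_1-q_0|+|q_1'-q_0'|\big)\le n^{-(1+\delta)/2+o(1)}.$$
Replace each observation $X$ by $\min(X,y_*)$, where $y_*=q_0(r_1)$. The two densities agree below zero.

For $0\le y\le y_*$, put $t_i=q_i^{-1}(y)$. Since $q_1'\ge1$, we have $|t_1-t_0|\le\Delta$, and both points lie in $[0,r_2]$ for large $n$. On that interval, $q_0''=O(N)$. The density ratio is consequently
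$$\frac{q_0'(t_0)}{q_1'(t_1)}=1+O(N\Delta).$$
The ratio of the atoms at $y_*$ is $(1-t_1)/(1-t_0)=1+O(\Delta)$. The χ² divergence between the two censored samples is therefore at most $(1+CN^2\Delta^2)^n-1$, which tends to zero.

Under either distribution, $P(X>y_*)\to(1-r_1)/2<\epsilon$. With probability tending to one, censoring leaves the trimmed sample unchanged. The total variation distance $\tau_n$ between the two laws of the trimmed sample thus tends to zero.

*Step 4: the risk.* For any estimator $T$, the triangle inequality on the common part of these laws gives
$$E_0|T-\mu(F_0)|+E_1|T-\mu(F_1)|\ge(1-\tau_n)\,|\mu(F_1)-\mu(F_0)|.$$
By Eq. 10,
$$R_{n,p}(\infty)\ge\frac{1-o(1)}{\sigma_p(F_0)+\sigma_p(F_1)}\sim p^{1/p}(2N)^{-(1-1/p)}.$$
Finally, $2N/\ln n\to(1+\delta)(A_2+\delta)/M_2$. This limit tends to $1/(2\kappa K(\kappa))$ as $\delta\downarrow0$ and $r_2\downarrow r$. □

*Remark.* At ε = 1/8, Eq. 3 gives $R_{n,2}(\infty)\sim C/\sqrt{\ln n}$ with $C\approx0.95$. The obstruction is also present at the sample size $n=5400$ used in (1). Consider $q(t)=t+5t_+^{60}$. This distribution is unimodal and infinitely ordered, with $\mu/\sigma>0.057$. Its kurtosis is about 13.2, within the range studied in (1).

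After censoring at 0.79, its total variation distance from the similarly censored uniform distribution on $[-1,1]$ is at most $2.5(0.79)^{60}<0.01/5400$. By Hoeffding's inequality, more than 675 of 5400 uniform observations exceed 0.79 with probability at most $e^{-4.32}<0.014$. The two trimmed samples are thus within 0.024 in total variation, and the same holds for the reflected distribution.

Applying Step 4 to the distribution and its reflection shows that **every** estimator based on the trimmed sample has expected error above $0.054\sigma$ at one of them. This is about three times the average root mean square error reported for the relative mean in (1).

### E. Central moments

The $k$th central moment is the mean of Heffernan's symmetric kernel $\psi_k(X_1,\dots,X_k)$ (18). Lee (1) estimates it by applying a location estimator to the $\binom nk$ kernel values. The upper bounds above transfer to this setting.

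**Corollary E.1.** *Fix $k$ and apply the estimators of Theorems A.3 and C.2 to the kernel values. Their upper bounds hold uniformly over parents whose kernel distribution belongs to $\mathcal O_\nu$ or $\mathcal O_\infty$, respectively, with $\sigma_p$ computed from the kernel distribution.*

*Proof.* Sampling entered the upper bounds only through Lemma A.2, which used the mean and variance of the empirical distribution function. If $H$ is the kernel distribution function, its empirical version is an unbiased U-statistic with variance at most $kH(1-H)/n$ (19). Thus Lemma A.2 holds with $n/k$ in place of $n$, which changes only negligible terms. □

For normal, exponential and uniform parents, the quantile function of $|X_1-X_2|$ is proportional to $\Phi^{-1}((1+u)/2)$, $-\ln(1-u)$ and $1-\sqrt{1-u}$, respectively. Each has nonnegative coefficients in $u$. The variance kernel $\frac12(X_1-X_2)^2$ therefore has an infinitely ordered distribution in all three cases. No matching lower bound is claimed for central moments, since not every ordered distribution is a kernel distribution.

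### F. Robustness

A breakdown point guarantees that the effect of contamination is finite, but it does not bound that effect. For a functional $T$ defined on all distributions, put
$$D(T)=\sup_{F,H}\frac{|T((1-\epsilon)F+\epsilon H)-\mu(F)|}{\sigma(F)},$$
where $F$ has finite positive variance and $H$ is arbitrary. The next theorem applies to all functionals, including those that use the extreme observations.

**Theorem F.1.** *For fixed ε, as $D\to\infty$,*
$$\inf_{D(T)\le D}\ \sup_{F\in\mathcal O_\infty}\frac{|T(F)-\mu|}{\sigma}\sim\sqrt{\frac{\ln\{1/(1-2\epsilon)\}}{\ln D}}.$$

*Proof.* For the lower bound, fix $r<r_1<1$. Let $N$ be the least positive integer with $DN^4r_1^N\le1$, so that $N\sim\ln D/\ln(1/r_1)$. Take $F\in\mathcal O_\infty$ with
$$q(t)=t+2DN^2t_+^N.$$
For $t\le r_1$, we have $q'\le1+2/(r_1N)$. The density of $F$ on $[-1,r_1]$ is therefore at least $\frac12-o(1)$, which eventually exceeds $(1-\epsilon)/(1+r_1)$. Hence $F$ is an ε-contamination of the uniform distribution on $[-1,r_1]$, and $|T(F)|\le1+D$.

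On the other hand, $\mu\sim DN$ and $\sigma\sim DN^{3/2}$. The standardized bias is thus at least $(1-o(1))N^{-1/2}$. Let $r_1\downarrow r$.

For the upper bound, fix $0<r_0<r$. Put $c_0=s(0+)$ and $W=q(r_0)-q(-r_0)$, taking midpoints at jumps of $q$. Let $T(F)$ be the point of $[c_0-LW,\,c_0+LW]$ nearest to μ, or $c_0$ if there is no finite mean.

By Chebyshev's inequality, the quantiles involved remain within $C\sigma(F)$ of $\mu(F)$ under ε-contamination, where $C$ depends only on $r_0$ and ε. Hence $D(T)\le C(1+2L)$. Choose $L$ to make this bound equal to $D$.

Under Eq. 1, $W\ge2\sum_{j\ge1}c_jr_0^j$. With $N=\lfloor\ln L/\ln(1/r_0)\rfloor$, Lemma C.1 gives
$$0\le\mu-T(F)\le\sum_{j\ge1}c_j\Big(\frac1{j+1}-2Lr_0^j\Big)_+\le\sum_{j\ge N}\frac{c_j}{j+1}\le\frac{(1+o(1))\sigma}{\sqrt N}.$$
Let $r_0\uparrow r$. □

## Discussion

Whether consistent robust estimation needs a parametric model depends on the meaning of robustness. If it means tolerating a fixed proportion of gross errors at every sample size, Eq. 4 is a consistent robust estimator on the nonparametric class $\mathcal O_\infty$, under any finite moment of order $p>1$. If it means using a single functional with $D(T)<\infty$, Theorem F.1 rules out exact consistency on that class. Asymptotically, halving the worst-case bias requires raising the contamination bound to the fourth power.

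In particular, the contamination bound of Eq. 4 must grow with $n$. The estimator establishes what is attainable and is not proposed for moderate samples. The lower bounds are compatible with the small average errors reported in (1). They show that orderliness and unimodality alone cannot turn those averages into guarantees.

Two questions are left open. One is whether every gamma distribution belongs to $\mathcal O_\infty$. The other is the sharp constant for central moments, where the structure of the kernel distribution may allow an improvement on Corollary E.1.
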